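\documentclass[pra,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\blk}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\Pc}{\mathcal{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{threat}{Threat Model}

\begin{document}
\title{The Price of Malicious Participants in Private Quantum Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wiebe and Kumar proposed computing means privately by having each participant apply a small rotation to a shared GHZ state. They noted that one dishonest participant can ruin the result. We ask how much accuracy must be lost to tolerate $t$ such participants. We answer this up to universal constants for every symmetric privacy definition that is closed under post-processing and mixing, among all interactive quantum protocols. The optimal protocol keeps the data out of the GHZ state. It uses the state to add random keys under secret signs, and collects masked classical reports once the signs are revealed. Errors injected into the quantum state then grow as $\sqrt t$ rather than $t$. We also determine the optimal error when each participant is contacted only once, and find that it can be polynomially larger. Under R\'enyi privacy of any fixed order, our bounds give polynomial separations between classical, one-round quantum and two-round quantum protocols. Further rounds gain at most a constant factor.
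\end{abstract}
\maketitle

\section{Introduction}
Many learning algorithms touch their training data only through averages. When the data belongs to many individuals, computing an average raises two concerns. The experimenter who collects the data may try to learn about an individual, and some individuals may try to bias the result. Classically these concerns conflict. Local privacy~\cite{KLNRS} forces each report to carry a weak signal, the experimenter has to amplify that signal, and false reports are amplified with it. With $N$ participants, $t$ of them malicious, the best error for a mean under $\epsilon$--differential privacy is of order $(\sqrt N+t)/(N\epsilon)$~\cite{CSU,DR}.

Quantum communication offers a way around the first of these two terms. In their private $k$--means protocol, which is related to quantum voting schemes~\cite{HZBB,VSC}, Wiebe and Kumar~\cite{WK} let each participant rotate a share of a GHZ state by a tiny data-dependent angle $\theta$. No single rotation can be detected reliably, yet the sum of the data is read out with error of order $1/\theta$. The drawback is that a dishonest participant can add a phase of order one, and so carries the weight of $1/\theta$ honest ones. Wiebe and Kumar suggest taking a median over groups, which handles a constant number of cheaters, and leave open the design of methods that are both private and secure.

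Later work has clarified the privacy side. If participants only send states, then pure differential privacy allows no quantum advantage for binary data~\cite{YH}, while constant-factor advantages are known for larger alphabets~\cite{Yoshida}. Alabi and Khabiboulline~\cite{AK} obtain a two-party advantage in a different adversary model. The closest work to ours is that of Spencer et al.~\cite{Spencer}, who inject random phases into a GHZ sensor network. With a single honest node and constant $\epsilon$ their protocol is at the standard quantum limit, and it reaches the Heisenberg limit given common randomness and an honest fraction of the nodes. To our knowledge, the accuracy that a private quantum protocol can retain under manipulation has not been determined.

We determine it here. The answer depends on the privacy definition only through one function, which records how much data-dependent coherence the definition permits in a single qubit. One might expect splitting into groups to be the best defence, and we prove that this is so if each participant is contacted once. In general it is not. One further, classical, round prevents cheaters from choosing the direction of the phases that they add. Their influence is then the same as in a classical protocol, up to zero-mean noise that we show is unavoidable.

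\section{Private Aggregation with Adversaries}
There are $N$ participants and an experimenter. Participant $j$ holds $x_j\in\{\pm1\}$, and these bits are independent with a common unknown mean $\mu$. A protocol consists of any finite sequence of finite-dimensional quantum messages over private channels, after which the experimenter outputs an estimate $\hat\mu$. All parties may have quantum memory, and conversations with different participants may be interleaved. Any shared randomness or entanglement has to be distributed through these messages. A protocol is \emph{one-round} if each participant receives one message and then returns one message.

We first specify what counts as private. The axioms are quantum versions of those of Kifer and Lin~\cite{KL}.

\begin{definition}
A privacy criterion $\Pc$ is a nonempty set of pairs $(\rho_+,\rho_-)$ of finite-dimensional states that is closed under exchanging the two states, under applying the same channel to both, and under convex combinations of pairs on a common space.
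\end{definition}

Examples include a bound on the trace distance, which is the measure used in~\cite{WK}, quantum $(\epsilon,\delta)$--differential privacy, and bounds on the relative entropy or on a sandwiched R\'enyi divergence~\cite{Mironov,HRF,FL}. A protocol has to withstand each of the following threats.

\begin{threat}\label{th:priv}
A computationally unbounded adversary controls the experimenter and all participants except $j$. It ends with a state $\rho_{x_j}$. The protocol is $\Pc$--private if $(\rho_+,\rho_-)\in\Pc$ for every $j$ and every such adversary.
\end{threat}

\begin{threat}\label{th:sec}
The experimenter is honest. A computationally unbounded adversary, who may know $\mu$, controls a set of fewer than $t$ participants that is chosen in advance. The protocol has error $\alpha$ if $|\hat\mu-\mu|\le\alpha$ with probability at least $2/3$ for every $\mu$ and every such adversary.
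\end{threat}

Thus $t=1$ means that nobody is malicious. The quantity that governs the problem is the following.

\begin{definition}
For $0\le\eta\le1$ and $\theta^2\le\eta(1-\eta)$ let
\begin{equation}
\tau_\pm(\theta,\eta)=\blk{1-\eta}{\pm\theta}{\pm\theta}{\eta}.
\end{equation}
The coherence profile of $\Pc$ is $\Lambda(\eta)=\sup\{\theta:(\tau_+(\theta,\eta),\tau_-(\theta,\eta))\in\Pc\}$.
\end{definition}

The set of admissible $(\theta,\eta)$ is convex, contains every $(0,\eta)$, and is invariant under $\theta\mapsto-\theta$ and under $\eta\mapsto1-\eta$. Hence $\Lambda$ is concave, it is nondecreasing on $[0,1/2]$, and
\begin{equation}\label{eq:concave}
\Lambda(\eta)\le\sqrt\eta,\qquad \Lambda(\eta')\le\Lambda(\eta)\max\{1,\eta'/\eta\}\qquad(0<\eta\le\tfrac12,\ 0\le\eta'\le1).
\end{equation}
At $\eta=1/2$ the two states commute and describe randomized response with bias $2\theta$. We write $\asymp$ for equality up to constant factors, and take $1/0=\infty$.

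\begin{theorem}\label{thm:main}
Let $\Pc$ be any privacy criterion and let $1\le t\le N/2$. The following hold with universal constants.
\begin{enumerate}
\item The least error of a $\Pc$--private protocol is
\begin{equation}
\alpha^*\asymp\min\left\{1,\ \frac{\sqrt t}{N\Lambda(t/N)}+\frac{t}{N\Lambda(1/2)}\right\}.
\end{equation}
It is attained with one quantum round followed by one classical round.
\item The least error of a one-round $\Pc$--private protocol is
\begin{equation}
\alpha^*_1\asymp\min\left\{1,\ \frac{t}{N\Lambda(\min\{1/2,\,t^2/N\})}\right\}.
\end{equation}
\end{enumerate}
\end{theorem}

By~\eqref{eq:concave}, both expressions include the sampling error $1/\sqrt N$. We prove the upper bounds in Section~\ref{sec:up} and the lower bounds in Section~\ref{sec:low}.

\section{Robust Quantum Aggregation}\label{sec:up}
A cheater can bias a GHZ sum because it knows which way to push. Suppose that the experimenter secretly flips the orientation of each share at random. A malicious phase is then as likely to lower the sum as to raise it. Unfortunately the honest data gets scrambled as well. We resolve this by rotating by a random key instead of the data, in the spirit of preprocessing in secure computation~\cite{Beaver}. Once the shares are back, the signs can be revealed and the data can be reported under cover of the keys.

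The protocol uses $g$ disjoint groups of $m\ge2$ participants and parameters $0<\theta\le\lambda\le1$ with $\theta^2\le\eta:=1/m$. Let $L=\lceil1/\lambda\rceil$, and let $[n]$ denote the integer $n$ clipped to $[-L,L]$. Define a distribution on $\mathbb Z$ and a density on $\mathbb R$ by
\begin{equation}
w(n)\propto e^{-\lambda|n|},\qquad \nu(u)=\frac{2}{\pi(1+u^2)^2}.
\end{equation}
The density $\nu$ has variance $1$. Let $K$ be a large absolute integer constant, and set $M=KN$ and $B=K/\theta$. Each register has basis $\ket\ell$, $-M\le\ell\le M$, with $G\ket\ell=(\ell/M)\ket\ell$. We use the phase estimation amplitudes $a_\ell\propto\cos(\pi\ell/(2M+2))$ of~\cite{BDM}.

\begin{enumerate}
\item The experimenter draws secret uniform signs $s_j$. For each group it prepares $\sum_\ell a_\ell\ket\ell\bigotimes_j\ket{s_j\ell}$, keeps the first register and sends the others to the members.
\item Participant $j$ draws a key $n_j\sim w$. It draws $\zeta_j\sim\nu$ with probability $\eta$ and otherwise sets $\zeta_j=0$. It applies $e^{i(\theta[n_j]+\zeta_j)G}$ and returns its register.
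\item Controlled on the kept value $\ell$, the experimenter subtracts $s_j\ell$ modulo $2M+1$ from register $j$ and discards that register. It measures the kept register with the POVM $\ketbra YY\,\mathrm dY/(2\pi M)$, where $\ket Y=\sum_\ell e^{iY\ell/M}\ket\ell$. This gives $Y_h$ modulo $2\pi M$ for group $h$.
\item After all groups are measured, the experimenter sends $s_j$ to participant $j$, who reports $y_j=[n_j+s_jx_j]$. An invalid report is replaced by $0$.
\item For each group the experimenter forms $Z_h=\sum_js_jy_j-Y_h/\theta$, reduced modulo $2\pi M/\theta$ to the interval centred at $0$. It finds the number $\hat z$ closest to the median of the $Z_h$ such that $\hat z/B$ is an argument of $\sum_he^{iZ_h/B}$. It outputs the $\hat\mu\in[-1,1]$ that minimizes $|m\varphi(\hat\mu)-\hat z|$.
\end{enumerate}
Here the calibration function is
\begin{equation}
\varphi(\mu)=B\arg\big(1-\kappa+\kappa\cos(1/B)+i\kappa\mu\sin(1/B)\big),\qquad\kappa=1-e^{-\lambda L}\ge1-1/e.
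\end{equation}
For large $K$ we have $\varphi(\mu)=\kappa\mu+O(B^{-2})$ and $1/2\le\varphi'\le2$ on $[-1,1]$. The rare kicks $\zeta_j$ are a sparse form of the phase noise in~\cite{Spencer}. They are needed because many criteria forbid distinct pure states, however close they are.

We also consider a \emph{one-round variant}, which is a grouped form of the protocol of~\cite{WK}. It has no signs, keys or reports. Participant $j$ applies $e^{i(\theta x_j+\zeta_j)G}$, and step 5 uses $Z_h=Y_h/\theta$ and $\kappa=1$.

\begin{lemma}\label{lem:acc}
If $g\ge10t$, then under Threat Model~\ref{th:sec} the protocol has error $O\big((\sqrt g/\theta+t/\lambda)/(mg)\big)$. The one-round variant has error $O\big((\sqrt g+t)/(\theta mg)\big)$.
\end{lemma}
\begin{proof}
Write $Y_h\equiv\sum_js_j(\theta[n_j]+\zeta_j)+e_h$, where the sum is over the honest members of group $h$. The net effect of an honest member is to apply $e^{is_j(\theta[n_j]+\zeta_j)G}$ to the kept register. This commutes with all other operations before the measurement, and it shifts the outcome. Hence $(e_1,\ldots,e_g)$ is independent of the honest participants' data, signs, keys and kicks. It is distributed as the outcomes would be if the honest participants were absent.

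In that situation, consider negating the signs of all the malicious members of group $h$. Since $a_\ell=a_{-\ell}$, this is equivalent to relabelling $\ell\mapsto-\ell$ on the kept register of the group. The adversary never holds that register, and it is not told the signs before step 4. The relabelling therefore negates $e_h$ and leaves the other outcomes alone. As the signs are uniform, we conclude that
\begin{equation}\label{eq:sym}
\text{the law of $(e_1,\ldots,e_g)$ is invariant under negating any one coordinate.}
\end{equation}
Call a group clean if all its members are honest. For such a group $\mathbb E\cos(e_h/M)=\sum_\ell a_\ell a_{\ell+1}=\cos(\pi/(2M+2))$. Taking $|e_h|\le\pi M$ and using $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$ gives $\mathbb Ee_h^2\le7$.

Next consider the reports. For honest $j$, the quantity $s_j(y_j-[n_j])$ equals $x_j$ with probability $\Pr[-L\le n_j<L]=\kappa$ and is $0$ otherwise, whatever $s_j$ and $x_j$ are. Define
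\begin{equation}
H_h=\sum_{j\text{ honest in }h}\big(s_j(y_j-[n_j])-s_j\zeta_j/\theta-\varphi(\mu)\big),\qquad D_h=H_h-e_h/\theta,\qquad z_0=m\varphi(\mu).
\end{equation}
If the group has $t_h$ malicious members, then $Z_h-z_0$ differs from $D_h$ by at most $t_h(L+2)$, modulo $2\pi M/\theta$. This modulus is a multiple of $2\pi B$. The $H_h$ are independent. The kicks are symmetric, so the definition of $\varphi$ makes $\mathbb Ee^{iH_h/B}$ real. Also $H_h$ has variance at most $m+m\eta/\theta^2\le2/\theta^2$ and mean $O(m/B^2)=O(1)$.

A clean group therefore has $\mathbb ED_h^2=O(1/\theta^2)$. Fix $K$ so that $\Pr[|D_h|>B]\le10^{-3}$ for clean groups. By Markov's inequality, with probability at least $0.99$ there are at least $0.8g$ clean groups with $|D_h|\le B$. These have $Z_h=z_0+D_h$ with no wraparound. On this event the median is within $B$ of $z_0$, and $\Phi=\sum_he^{i(Z_h-z_0)/B}$ satisfies
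\begin{equation}
\re\Phi\ge(0.8\cos1-0.2)g\ge g/5.
\end{equation}
Since $1+\pi/2<\pi$, step 5 selects $\hat z=z_0+B\arg\Phi$ with $|\arg\Phi|<\pi/2$. Thus
\begin{equation}\label{eq:err}
|\hat\mu-\mu|\le\frac{2|\hat z-z_0|}{m}\le\frac{10B\,|\im\Phi|}{mg}.
\end{equation}
Up to an error of at most $t(L+2)/B$, the imaginary part of $\Phi$ is
\begin{equation}
\sum_h\sin(D_h/B)=\sum_h\sin(H_h/B)\cos(e_h/K)-\sum_h\cos(H_h/B)\sin(e_h/K).
\end{equation}
The terms of the first sum are orthogonal because the $\sin(H_h/B)$ are independent, have mean zero and are independent of the $e_h$. The terms of the second sum are orthogonal by~\eqref{eq:sym}. Each sum therefore has second moment at most $g$. So $|\im\Phi|=O(\sqrt g+tL/B)$ with probability at least $0.99$, and~\eqref{eq:err} gives the first claim.

For the variant, the same argument applies to the clean groups. Each of the fewer than $t$ other groups contributes at most $1$ to $|\im\Phi|$.
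\end{proof}

We now turn to privacy. The next lemma gives a sufficient condition for a pair of states to satisfy an arbitrary criterion.

\begin{lemma}\label{lem:suff}
Let $\rho_\pm=\rho\pm\big(\Delta_0+\theta(X+X^\dagger)\big)$ be states, where $0<\theta\le\lambda$ and $\pm\Delta_0\le\lambda\rho$. Suppose that for some $0<\eta\le1/2$ and some $Q$,
\begin{equation}
\blk\rho X{X^\dagger}Q\ge0,\qquad\eta Q\le\rho,\qquad\Tr Q\le1.
\end{equation}
If $3\lambda<\Lambda(1/2)$ and $16\theta<\Lambda(\eta)$, then $(\rho_+,\rho_-)\in\Pc$.
\end{lemma}
\begin{proof}
Let $c=\Tr X$, so that $|c|\le1$. Put $X'=X-c\rho$, $\Delta_0'=\Delta_0+2\theta(\re c)\rho$ and $Q'=2Q+2\rho$. Then $X'$ and $\Delta_0'$ are traceless and $\pm\Delta_0'\le3\lambda\rho$. A congruence of the block matrix replaces $X$ by $X'$ and $Q$ by $Q-\bar cX-cX^\dagger+|c|^2\rho$, and the latter is at most $Q'$. The block matrix is therefore still positive with $X',Q'$ in place of $X,Q$. Now
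\begin{equation}
\rho_\pm=\tfrac12(\rho\pm2\Delta_0')+\tfrac12\big(\rho\pm2\theta(X'+X'^\dagger)\big),
\end{equation}
so it suffices to show that both pairs on the right lie in $\Pc$.

Measuring $\tau_\pm(3\lambda,1/2)$ gives a sign $b$ with mean $\pm6\lambda$. Preparing $\rho+b\Delta_0'/(3\lambda)$ then produces the first pair.

For the second pair, let $Q''=Q'/8+(1-\Tr Q'/8)\rho$ and $P=(\rho-\eta Q'')/(1-\eta)$. Both have unit trace. We have $\eta Q''\le7\rho/8$, so $P\ge\rho/8$. The linear map
\begin{equation}
\ketbra00\mapsto P,\quad\ketbra01\mapsto X'/8,\quad\ketbra10\mapsto X'^\dagger/8,\quad\ketbra11\mapsto Q''
\end{equation}
thus has a positive Choi matrix and preserves the trace. It sends $\tau_\pm(16\theta,\eta)$ to the second pair.
\end{proof}

\begin{lemma}\label{lem:priv}
There is an absolute constant $c>0$ such that the protocol and its one-round variant are $\Pc$--private whenever $\lambda\le c\Lambda(1/2)$ and $\theta\le c\Lambda(\eta)$.
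\end{lemma}
\begin{proof}
We may purify the adversary. It sends part of a unit vector $\psi$ and receives that part back. It then chooses the sign $s$ by a measurement with Kraus operators $A_s$, and receives the report. Let
\begin{equation}
F(u)=e^{iuG}\psi,\qquad\omega(u)=\int\nu(v-u)F(v)F(v)^\dagger\,\mathrm dv,\qquad\Omega(u)=(1-\eta)F(u)F(u)^\dagger+\eta\,\omega(u).
\end{equation}
Indexing by the unclipped report $n$, the adversary's final state is
\begin{equation}\label{eq:view}
\rho_x=\sum_{s,n}\ketbra{s,[n]}{s,[n]}\otimes A_s\Big(w(n-sx)\,\Omega(\theta[n-sx])\Big)A_s^\dagger.
\end{equation}
Fix $(s,n)$. Write $w_\pm=w(n\mp s)$ and $u_\pm=\theta[n\mp s]$, and let $F_\pm,\omega_\pm,\Omega_\pm$ be the values at $u_\pm$. Then $|\ln(w_+/w_-)|\le2\lambda$ and $|u_+-u_-|\le2\theta$. Put
\begin{equation}
\sigma=\tfrac12(w_+\Omega_++w_-\Omega_-),\qquad\bar F=\tfrac12(F_++F_-),\qquad\dot F=(F_+-F_-)/\theta.
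\end{equation}
Since $\|G\|\le1$, we have $\|\dot F\|\le2$. We split the difference as
\begin{equation}
w_+\Omega_+-w_-\Omega_-=(w_+-w_-)\Omega_++w_-\eta(\omega_+-\omega_-)+\theta w_-(1-\eta)(\bar F\dot F^\dagger+\dot F\bar F^\dagger).
\end{equation}
The function $\ln\nu$ is $2$--Lipschitz, so $\pm(\omega_+-\omega_-)\le(e^{4\theta}-1)\omega_-$. The first two terms therefore lie between $-O(\lambda)\sigma$ and $O(\lambda)\sigma$, and half of their sum is our contribution to $\Delta_0$. For the last term take $X=\frac12w_-(1-\eta)\bar F\dot F^\dagger$ and $Q=w_-\dot F\dot F^\dagger$. Since $\bar F\bar F^\dagger\le\frac12(F_+F_+^\dagger+F_-F_-^\dagger)$,
\begin{equation}
\blk{O(1)\sigma}X{X^\dagger}Q\ge0.
\end{equation}

It remains to show that the kicks dominate $Q$. Fix a Schwartz function $k$ with $\int k(v)e^{ipv}\,\mathrm dv=1$ for all $|p|\le1$. Then $F(u)=\int k(v-u)F(v)\,\mathrm dv$. Hence $\dot F=\int\dot k(v-u_-)F(v)\,\mathrm dv$ for a function satisfying $|\dot k(v)|\le2\sup_{|u|\le2}|k'(v-u)|$. Applying Cauchy--Schwarz against any vector gives
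\begin{equation}
\dot F\dot F^\dagger\le\Big(\int|\dot k|^2/\nu\Big)\,\omega_-\le O(1)\,\omega_-,
\end{equation}
because $\dot k$ decays faster than any power while $1/\nu$ is a polynomial. So $\eta Q\le O(1)\sigma$.

All of these inequalities survive conjugation by $A_s$ and the sum in~\eqref{eq:view}. The summed $Q$ has trace at most $4\sum_{s,n}w(n+s)=8$. After dividing $X$ and $Q$ by an absolute constant $c_0$, Lemma~\ref{lem:suff} applies with $c_0\theta$ and $c_0\lambda$. The variant is the case of a single term with $w_\pm=1$, $u_\pm=\pm\theta$ and no measurement.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Outputting $0$ has error $1$. This settles the cases $\Lambda\equiv0$ and $t>N/20$. Otherwise take $g=10t$, $m=\lfloor N/g\rfloor$, $\lambda=c\Lambda(1/2)$ and $\theta=c\Lambda(1/m)$, with $c\le1$. The parameter constraints hold by~\eqref{eq:concave}, and $\Lambda(1/m)\ge\Lambda(t/N)$. Lemmas~\ref{lem:acc} and~\ref{lem:priv} give the first part.

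For the second part, if $t^2\le N/20$ then use the variant in the same way with $g=10t^2$. If $t^2>N/20$ then use randomized response with bias $\Lambda(1/2)$. Its error is $O((\sqrt N+t)/(N\Lambda(1/2)))=O(t/(N\Lambda(1/2)))$.
\end{proof}

\section{Limits on Private and Secure Aggregation}\label{sec:low}
To bound all protocols we use the representation of a multi-round strategy by a positive operator, which generalizes the Choi matrix~\cite{GW,CDP}. Fix the message spaces of a participant. We need four facts, for which see Theorems 5, 6 and 9 of~\cite{GW} and the link product of~\cite{CDP}.
\begin{enumerate}
\item[(a)] The participant's strategies $S$ and the opposing co-strategies $\Gamma$ form compact convex sets of positive operators, with $\Tr\Gamma S=1$. A positive operator that is an affine combination of strategies is a strategy. Some co-strategy is a multiple of the identity.
\item[(b)] If $P\ge0$ and $\Tr\Gamma P\le p$ for all $\Gamma$, then $P\le pS$ for some strategy $S$.
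\item[(c)] An adversary who runs a purification of $\Gamma$ against $S$ ends with $\Gamma^{1/2}S\Gamma^{1/2}$, up to a fixed isometry.
\item[(d)] If the participants follow strategies $S_1,\ldots,S_N$, then any event concerning the output has probability $\Tr W(S_1\otimes\cdots\otimes S_N)$ for a fixed $W\ge0$.
\end{enumerate}
The \emph{mass} of a complex linear combination of strategies is the sum of its coefficients, which is well defined by (a). We write $\im X=(X-X^\dagger)/2i$. Let $J_\pm$ be a participant's honest strategies, and set $J=(J_++J_-)/2$ and $\Delta=(J_+-J_-)/2$. An honest participant with random data follows $J_\mu=J+\mu\Delta$. Note that $J_\mu\ge J/2$ for $|\mu|\le1/2$.

The first lemma turns the absence of an attack on privacy into a strategy $E$ for attacking accuracy. Its duality step is the multi-round analogue of the semidefinite program for the diamond norm~\cite{Watrous}.

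\begin{lemma}\label{lem:noise}
Suppose that the protocol is $\Pc$--private. Let $0<\eta\le1/2$, $\vartheta>\Lambda(\eta)$ and $r=\eta/\vartheta$. Then for each participant there are operators $E$ of mass $3\eta$ and $X$ of mass $0$ such that
\begin{equation}\label{eq:block}
\blk{2J+E}X{X^\dagger}E\ge0,\qquad\im X=-r\Delta.
\end{equation}
\end{lemma}
\begin{proof}
Take co-strategies $\Gamma,\Gamma'$ and a unitary $U$. The adversary runs $\bar\Gamma=(\Gamma+\Gamma')/2$ as in (c). It then applies
\begin{equation}
\tfrac1{\sqrt2}\big(\ket0\otimes U\Gamma^{1/2}+\ket1\otimes\Gamma'^{1/2}\big)\bar\Gamma^{-1/2},
\end{equation}
which is an isometry on the support of $\bar\Gamma$, and keeps only the qubit. That qubit has diagonal entries $1/2$ and upper off-diagonal entry $k_x/2$, where $k_x=\Tr U\Gamma^{1/2}J_x\Gamma'^{1/2}$.

Exchange the two states, apply a bit flip, and average with the original pair. The result lies in $\Pc$ and has $(k_+,k_-)$ replaced by $(z,\bar z)$, where $z=(k_++\bar k_-)/2$. It is unitarily equivalent to $\tau_\pm(|\im z|/2,\eta')$ with $\eta'=(1-\re z)/2$. By~\eqref{eq:concave}, $|\im z|\le2\vartheta\max\{1,\eta'/\eta\}$. With $Z=J+ir\Delta$ we obtain
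\begin{equation}
\re\Tr U\Gamma^{1/2}Z\Gamma'^{1/2}=\re z-r\im z\le1-2\eta'+2\max\{\eta,\eta'\}\le1+2\eta.
\end{equation}
Since $U$ was arbitrary, $V=\Gamma^{1/2}Z\Gamma'^{1/2}$ has trace norm at most $1+2\eta$.

Consider the convex set of pairs $(P,Q)$ such that
\begin{equation}\label{eq:PQ}
\blk PZ{Z^\dagger}Q\ge0.
\end{equation}
If $\Gamma$ and $\Gamma'$ are invertible, then this set contains $P=\Gamma^{-1/2}|V^\dagger|\Gamma^{-1/2}$, $Q=\Gamma'^{-1/2}|V|\Gamma'^{-1/2}$. So the infimum of $\Tr\Gamma P+\Tr\Gamma'Q$ is at most $2+4\eta$. The same bound follows for singular co-strategies by mixing in a vanishing amount of an invertible one. Sion's minimax theorem now gives a single pair with
\begin{equation}
\max_\Gamma\Tr\Gamma P+\max_{\Gamma'}\Tr\Gamma'Q\le2+6\eta.
\end{equation}
Rescaling $P$ and $Q$ by reciprocal factors makes both maxima at most $1+3\eta$. By (b) we may then enlarge $P$ and $Q$ so that each is $1+3\eta$ times a strategy. Conjugating~\eqref{eq:PQ} by the Hadamard matrix gives~\eqref{eq:block}, with $E=(P+Q)/2-J$ and $X=(P-Q)/2-ir\Delta$.
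\end{proof}

Let $W_+$ and $W_-$ be the operators in (d) for the events $\hat\mu>0$ and $\hat\mu\le0$. Define the multilinear function $f(S_1,\ldots,S_N)=\Tr(W_+-W_-)\bigotimes_jS_j$. The next lemma is a version of the standard quantum limit for noisy metrology~\cite{FI,DKG} that allows interleaved conversations.

\begin{lemma}\label{lem:sql}
Suppose that for each $j$ we have a strategy $S_j$, an operator $X_j$ of mass $0$ and an operator $E_j$ of mass at most $v$, with $\left(\begin{smallmatrix}S_j&X_j\\X_j^\dagger&E_j\end{smallmatrix}\right)\ge0$. Then
\begin{equation}
\Big|\sum_jf(S_1,\ldots,\im X_j,\ldots,S_N)\Big|\le\sqrt{eNv}.
\end{equation}
\end{lemma}
\begin{proof}
For $u\in\mathbb C$, a congruence gives
\begin{equation}
\blk{S_j}{S_j+uX_j}{S_j+\bar uX_j^\dagger}{S_j'}\ge0,\qquad S_j'=S_j+uX_j+\bar uX_j^\dagger+|u|^2E_j.
\end{equation}
The blockwise tensor product of these matrices is a principal submatrix of their full tensor product, so it is positive. By multilinearity, $\Tr(W_++W_-)\bigotimes_jS_j'$ is the product of the masses of the $S_j'$. Two applications of Cauchy--Schwarz give
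\begin{equation}
|f(S_1+uX_1,\ldots,S_N+uX_N)|\le\sum_\pm\Big(\Tr W_\pm{\textstyle\bigotimes_j}S_j\Big)^{1/2}\Big(\Tr W_\pm{\textstyle\bigotimes_j}S_j'\Big)^{1/2}\le(1+|u|^2v)^{N/2}.
\end{equation}
The function on the left is a polynomial in $u$. Cauchy's estimate on the circle $|u|=(Nv)^{-1/2}$ bounds its derivative at $0$ by $\sqrt{eNv}$. Since $f$ is real on Hermitian arguments, the sum in the statement is the imaginary part of that derivative.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Suppose that a $\Pc$--private protocol has error $0<\alpha\le1/4$. Put $\gamma=t/(20N)$, and corrupt each participant independently with probability at most $\gamma$. By Markov's inequality, fewer than $t$ are corrupted with probability at least $19/20$. At $\mu=\pm2\alpha$ the sign of $\hat\mu$ is then correct with probability at least $19/30$. Consequently, whatever the corrupted participants do,
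\begin{equation}\label{eq:gap}
f\big|_{\mu=2\alpha}-f\big|_{\mu=-2\alpha}\ge8/15.
\end{equation}
We give three attacks. The index $j$ is suppressed, and in each case we let $\vartheta$ decrease to $\Lambda(\eta)$ at the end.

\emph{Adding noise.} Apply Lemma~\ref{lem:noise} with $\eta=\gamma$. By (a), $E/(3\eta)$ is a strategy. So $S_\mu=(4J_\mu+E)/(4+3\eta)$ describes a participant who is corrupted with probability at most $\gamma$. For $|\mu|\le1/2$ we have $4J_\mu\ge2J$. Hence Lemma~\ref{lem:sql} applies to $S_\mu$, $X/(4+3\eta)$ and $E/(4+3\eta)$, with $v=\eta$. As $\partial_\mu S_\mu=-(4/r)\im X/(4+3\eta)$, we get
\begin{equation}
|\partial_\mu f|\le\frac4r\sqrt{eN\eta}=O(\vartheta N/\sqrt t).
\end{equation}
Together with~\eqref{eq:gap} and $\Lambda(\gamma)\le\Lambda(t/N)$, this gives $\alpha=\Omega(\sqrt t/(N\Lambda(t/N)))$.

\emph{Cancelling the signal.} This is the usual two-point attack for contaminated data~\cite{CGR,CSU}. Apply Lemma~\ref{lem:noise} with $\eta=1/2$. Testing~\eqref{eq:block} on $(1,\pm i)$ gives $\pm r\Delta\le J+E$. Thus $\pm\Delta\le5\vartheta S$ for a strategy $S$. If $10\alpha\vartheta\le\gamma$, then $S-(1-\gamma)\mu\Delta/\gamma$ is a strategy for $\mu=\pm2\alpha$. Following it with probability $\gamma$, and $J_\mu$ otherwise, yields $(1-\gamma)J+\gamma S$ for both values of $\mu$. This contradicts~\eqref{eq:gap}. Hence $\alpha=\Omega(t/(N\Lambda(1/2)))$, which completes the first part.

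\emph{Cancelling the phase in one round.} If $t^2\ge N/2$ then the second part follows from the previous attack. Otherwise apply Lemma~\ref{lem:noise} with $\eta=t^2/N$. Strategies are now Choi matrices of channels, and an operator has mass $p$ exactly when its partial trace over the output is $pI$. From~\eqref{eq:block} there are contractions $C_1,C_2$ with
\begin{equation}
X=X_1+X_2,\qquad X_1=\sqrt2J^{1/2}C_1E^{1/2},\qquad X_2=E^{1/2}C_2E^{1/2}.
\end{equation}
Let $H=\Tr_{\rm out}X_1=-\Tr_{\rm out}X_2$, which we also regard as acting trivially on the output space. Taking the partial trace of $\left(\begin{smallmatrix}E&X_2\\X_2^\dagger&E\end{smallmatrix}\right)\ge0$ shows that $\|H\|\le3\eta$.

The operator $X_0=X_1-JH$ has mass $0$. It equals $J^{1/2}Y$ with $Y=\sqrt2C_1E^{1/2}-J^{1/2}H$. Here $Y^\dagger Y\le4E+2H^\dagger JH$, and the right side has partial trace at most $21\eta I$. So there is an $E_0$ of mass $21\eta$ with
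\begin{equation}\label{eq:X0}
\blk J{X_0}{X_0^\dagger}{E_0}\ge0.
\end{equation}
The remainder satisfies
\begin{equation}
\pm\im(X-X_0)=\pm\im(X_2+JH)\le E+\tfrac12\big(3\eta J+H^\dagger JH/(3\eta)\big)\le6\eta S
\end{equation}
for some channel $S$. Therefore $\Delta=-\im X_0/r+R$, where $R$ has mass $0$ and $\pm R\le6\vartheta S$.

If $12\alpha\vartheta>\gamma$ we are done. Otherwise $S-(1-\gamma)\mu R/\gamma$ is a channel for $|\mu|\le2\alpha$. Following it with probability $\gamma$ yields a strategy $S_\mu\ge J/4$ with $\partial_\mu S_\mu=-(1-\gamma)\im X_0/r$. By~\eqref{eq:X0}, Lemma~\ref{lem:sql} applies to $S_\mu$, $X_0$ and $4E_0$. Thus $|\partial_\mu f|=O(\sqrt{N\eta}/r)=O(\vartheta N/t)$, and~\eqref{eq:gap} again gives $\alpha=\Omega(t/(N\vartheta))$.
\end{proof}

The last attack explains why a second round helps. Within one round, the part of the signal that accumulates coherently can be separated off as $R$ and imitated by cheaters. In the protocol of Section~\ref{sec:up}, imitating it would require applying a phase that depends on a sign that has not yet been announced.

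\section{Standard Privacy Definitions and Clustering}
Theorem~\ref{thm:main} reduces the analysis of a privacy definition to a calculation with $2\times2$ matrices. We carry this out for three definitions, each imposed on both orderings of the pair:
\begin{itemize}
\item $(\epsilon,\delta)$--differential privacy, $\Tr(\rho_+-e^\epsilon\rho_-)_+\le\delta$, where $(\cdot)_+$ is the positive part;
\item relative entropy, $\Tr\rho_+(\ln\rho_+-\ln\rho_-)\le\beta$;
\item R\'enyi privacy of order $a>1$, $\frac1{a-1}\ln\Tr\big(\rho_-^{(1-a)/2a}\rho_+\rho_-^{(1-a)/2a}\big)^a\le\beta$.
\end{itemize}
By data processing, each implies the corresponding classical guarantee for any measurement that the adversary makes.

\begin{corollary}\label{cor:table}
Let $\epsilon,\delta,\beta\le1$. The least error is $\asymp\min\{1,(\sqrt N+\Sigma)/N\}$, where $\Sigma$ is given below. In the last row the constants depend on $a$.
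\begin{center}
\renewcommand{\arraystretch}{2.4}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
Criterion & All protocols & One-round protocols\\\hline
$(\epsilon,\delta)$ &
$\dfrac t{\epsilon+\delta}+\dfrac{\sqrt t}{\sqrt{(\epsilon+\delta)(\delta+\epsilon t/N)}}$ &
$\dfrac t{\epsilon+\delta}+\dfrac t{\sqrt{(\epsilon+\delta)(\delta+\epsilon t^2/N)}}$\\
Relative entropy &
$\dfrac{t+\sqrt{t\ln(N/t)}}{\sqrt\beta}$ &
$\dfrac{t\sqrt{\ln(2+N/t^2)}}{\sqrt\beta}$\\
R\'enyi &
$\dfrac{t+t^{1/(2a)}N^{(a-1)/(2a)}}{\sqrt\beta}$ &
$\dfrac{t+t^{1/a}N^{(a-1)/(2a)}}{\sqrt\beta}$\\\hline
\end{tabular}
\end{center}
For classical protocols, both of the last two criteria give $\Sigma=(t+\sqrt N)/\sqrt\beta$.
\end{corollary}

The proof is in the appendix. The classical rate is the familiar one~\cite{DR,CSU}, and we rederive it only for comparison. As an example, take $a=2$, $t=N^{1/3}$ and $\beta=N^{-1/3}$. The least errors of classical, one-round quantum and general quantum protocols are then of order
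\begin{equation}
N^{-1/3},\qquad N^{-5/12},\qquad N^{-1/2}.
\end{equation}
The last is the error that sampling causes even without privacy or cheating. For the trace distance criterion of~\cite{WK}, which is the case $\epsilon=0$, both columns give $\Sigma\asymp t/\delta$. The value of the second round therefore appears only under finer definitions.

These results apply directly to $k$--means. With data in $[-1,1]^d$, one iteration needs $k(d+1)$ means: the weight of each cluster and the $d$ coordinates of its unnormalized centroid. Assign each mean to a fresh batch of participants, who round their values to $\pm1$ at random without bias. By convexity, the pair of views arising from any two data points still lies in $\Pc$. Under R\'enyi privacy, the batch size that is necessary and sufficient for a small error $\alpha$ is of order
\begin{equation}
\frac1{\alpha^2}+\frac t{\alpha\sqrt\beta}+\frac{t^{1/(a+1)}}{(\alpha^2\beta)^{a/(a+1)}}.
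\end{equation}
Classically the last term is replaced by $1/(\alpha^2\beta)$. Taking the median over logarithmically many batches makes all of the means accurate simultaneously.

Some limitations should be kept in mind.
\begin{enumerate}
\item We estimate a population mean. The quantum advantage therefore appears when privacy is strict enough for its cost to exceed the sampling error.
\item The privacy guarantee covers one execution. An adversary can run several executions coherently, so a participant who takes part repeatedly must treat them as a single protocol.
\item An adversary who tampers with a participant's channel is counted as controlling that participant.
\item We do not claim that separate batches give the best dependence on $d$, $k$ or the number of iterations.
\end{enumerate}

\section{Conclusion}
We have determined, up to constants, how accurately a mean can be estimated when the experimenter may attack privacy and some participants may attack accuracy. Cheaters impose two costs. They can lie, which costs as much as it does classically, and they can add decoherence, which limits the useful size of an entangled group to about $N/t$. In a one-round protocol they can also push the collective phase in a chosen direction. Secret signs and one classical round remove this third cost, and the resulting protocol is optimal for every privacy criterion.

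Two questions seem natural from here. The first is whether the same rates can be reached for the mean of a fixed data set, without the sampling term. The second is the optimal dependence on dimension, which would settle the cost of a full iteration of private and secure clustering.

\appendix
\section{Proof of Corollary~\ref{cor:table}}
Throughout, $0<\eta\le1/2$ and $\tau_\pm=\tau_\pm(\theta,\eta)$. A phase flip exchanges these states, so one ordering suffices. It is enough to find $\Lambda$ up to constants and substitute it into Theorem~\ref{thm:main}.

\emph{Differential privacy.} The matrix $\tau_+-e^\epsilon\tau_-$ has nonpositive trace, and hence at most one positive eigenvalue. The condition is therefore $\delta I-\tau_++e^\epsilon\tau_-\ge0$, that is,
\begin{equation}
(1+e^\epsilon)^2\theta^2\le\big(\delta+(e^\epsilon-1)(1-\eta)\big)\big(\delta+(e^\epsilon-1)\eta\big).
\end{equation}
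This gives $\Lambda(\eta)^2\asymp\min\{\eta,(\epsilon+\delta)(\delta+\epsilon\eta)\}$.

For the other two criteria we may restrict to $0<\theta^2\le\eta/4$, which changes $\Lambda$ by at most a factor of two. The common eigenvalues $p>q$ of $\tau_\pm$ then satisfy $pq=\eta(1-\eta)-\theta^2$, so $q\asymp\eta$. Any function $\phi$ agrees with an affine function on $\{p,q\}$, and $\Tr(\tau_+-\tau_-)\tau_-=-4\theta^2$. Thus
\begin{equation}\label{eq:div}
\Tr(\tau_+-\tau_-)\phi(\tau_-)=-4\theta^2\,\frac{\phi(p)-\phi(q)}{p-q}.
\end{equation}

\emph{Relative entropy.} The two states have equal entropy. By~\eqref{eq:div} their relative entropy is $4\theta^2\ln(p/q)/(p-q)\asymp\theta^2\ln(1/\eta)$. Hence $\Lambda(\eta)^2\asymp\min\{\eta,\beta/\ln(1/\eta)\}$.

\emph{R\'enyi privacy.} Put $b=1-1/a$, and let $\xi_1\ge\xi_2$ be the eigenvalues of $\tau_-^{-b/2}\tau_+\tau_-^{-b/2}$. The determinant and~\eqref{eq:div} give
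\begin{equation}
\xi_1\xi_2=(pq)^{1/a},\qquad\xi_1+\xi_2=p^{1/a}+q^{1/a}+u,\qquad u=4\theta^2\,\frac{q^{-b}-p^{-b}}{p-q}\asymp\theta^2\eta^{-b}.
\end{equation}
Regard $\xi_1^a+\xi_2^a$ as a function of $u$ with $p$ and $q$ fixed. It equals $1$ at $u=0$. Its derivative is $a(\xi_1^a-\xi_2^a)/(\xi_1-\xi_2)$, which lies between $a\xi_1^{a-1}$ and $a^2\xi_1^{a-1}$. Since $2^{-1/a}\le\xi_1\le2+u$, the divergence is $\asymp u$ for $u\le1$ and is bounded below by a positive constant for $u\ge1$. Hence $\Lambda(\eta)^2\asymp\min\{\eta,\beta\eta^{1-1/a}\}$.

\emph{Classical protocols.} If a participant measures all incoming messages and sends classical ones, then the adversary can keep the transcript. Conditioned on the transcript, its state is independent of the data. The protocol is therefore private for the smaller criterion consisting of the images, under channels, of pairs of distributions $(\pi_+,\pi_-)$ with relative entropy at most $\beta$ in both directions. This also holds under R\'enyi privacy, since the R\'enyi divergence dominates the relative entropy $D$.

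For a pair $\rho\pm\Delta$, the quantity $\Tr\Delta\rho^{-1}\Delta$ does not increase under channels~\cite{LR}. For $\tau_\pm$ it equals $\theta^2/(\eta(1-\eta))$. For distributions it equals
\begin{equation}
1-\sum\frac{2\pi_+\pi_-}{\pi_++\pi_-}\le1-\Big(\sum\sqrt{\pi_+\pi_-}\Big)^2\le1-e^{-D(\pi_+\|\pi_-)}\le\beta,
\end{equation}
by the Cauchy--Schwarz and Jensen inequalities. The smaller criterion thus has $\Lambda(\eta)\le\sqrt{\beta\eta}$, and Theorem~\ref{thm:main} gives the classical lower bound. Randomized response with bias of order $\sqrt\beta$ attains it. \qed

\end{document}
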